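# Tower-Size Obstructions to 2-Euclidean Preferences with Blocks of at Most Four Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

An election is $2$-Euclidean if its voters and candidates can be placed in the plane so that every voter ranks the candidates by distance. A block is a set of candidates that fills the same interval of positions in all votes. Dvořák, Pokorný, Knop and Slávik showed that a final block of at most three candidates can be deleted whenever other candidates copy it, and they conjectured that three is the limit. We prove the conjecture and then measure how much is lost at four.

Consider the minimal non-$2$-Euclidean elections with at most $n$ voters whose candidates split into blocks of size at most $k$. For $k=3$ they have $O(n^6)$ candidates, and for all fixed $n$ and $k$ there are finitely many of them. For $k=4$, however, we show that their number of candidates can be a tower of twos of height $\Omega(n)$. In particular, deleting a block from the middle of such an election can change the answer even when tower-many other blocks copy it.

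## 1 Introduction

When a recognition problem is hard, two standard remedies are to search for small forbidden substructures and to delete redundant parts of the input. Recognizing $2$-Euclidean elections is $\exists\mathbb R$-complete [10], yet Dvořák, Pokorný, Knop and Slávik [5] used both remedies in a method that classifies almost all complete strict instances of PrefLib.

Their main reduction rule rests on a geometric fact: three candidates can be pushed away from their circumcenter without moving their bisectors. So if an election consists of blocks of at most three candidates, repeating a block never matters. One might hope that for slightly larger blocks a moderate number of copies would still make further copies redundant. We show that for blocks of size four, no elementary function of the number of voters is enough.

### 1.1 Related Work

The closest work is [5]. Its Reduction Rule 1+ deletes a copied tail block of size at most three. Rule 1++ does the same for any block of the maximal $3$-block decomposition. The authors give a counterexample to Rule 1+ for size seven, and conjecture that the rule does not extend beyond three.

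Bogomolnaia and Laslier [2] found a non-$2$-Euclidean election with three voters and eight candidates. Bulteau and Chen [3] verified that three voters need that many candidates. Infinite families of minimal obstructions were constructed by Chen, Pruhs and Woeginger [4] on the line, and by Peters [10] in higher dimensions. Peters' obstructions consist of blocks of size two. By the counting argument of Section 3.2, their size in the plane is therefore polynomial in the number of voters. We know of no earlier superpolynomial lower bound in the plane.

Several of our tools are borrowed.

- Encoding lines by blocks of two candidates is due to Peters [10].
- Arithmetic with a straightedge goes back to von Staudt. Replacing constructed points by small clusters in general position is a standard step in proofs of Mnëv's theorem [8, 11].
- The digit argument in Lemma 9 is familiar from rational base numeration [1] and the Frobenius problem for geometric sequences [9].

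The classical use of straightedge arithmetic is repeated squaring, which gives doubly exponential bounds [6]. Here a long sequence of blocks performs an exponentiation at the cost of $O(1)$ voters.

### 1.2 Our contribution

We first prove the conjecture of [5], together with its analogue in every dimension $d\ge2$: for each $k\geq d+2$, deleting a copied tail block of size $k$ can be incorrect (Theorem 3).

Next, let $\mu_k(n)$ be the largest number of candidates in a minimal non-$2$-Euclidean election with at most $n$ voters whose candidates split into blocks of size at most $k$. Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$. Theorems 4 and 12 show that
$$\mu_3(n)=O(n^6),\qquad\text{whereas}\qquad \operatorname{tow}(\Omega(n))\le\mu_k(n)<\infty\quad\text{for every }k\ge4 .$$
The lower bound is our main result. It limits every correct reduction rule that only deletes candidates or voters, regardless of its running time. It also limits every refutation method that only inspects small subelections. For $k\ge 4$ we prove no explicit upper bound.

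### 1.3 Paper Organization

Section 2 fixes notation. Section 3 settles the conjecture and proves the upper bounds. Section 4 develops three geometric tools, and Section 5 uses them to prove the lower bound. Section 6 lists open questions.

## 2 Preliminaries

An *election* $(C,V)$ has candidates $C$ and voters $V$, each voter having a strict ranking of $C$. We allow equal votes. The election is *$d$-Euclidean* if $C\cup V$ can be mapped injectively to $\mathbb R^d$ so that each voter is strictly closer to the candidates it prefers. We identify voters and candidates with their images.

A *subelection* arises by deleting candidates and voters. An *obstruction* is a non-$2$-Euclidean election whose proper subelections are all $2$-Euclidean.

A *block* is a set of candidates occupying the same interval of positions in every vote. It is a *tail block* if this interval contains the last position. A set $S'$ *copies* $S$ if some bijection $S\to S'$ preserves the preferences of every voter. Blocks that copy each other have the same *type*.

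An election is *$k$-layered* if $C$ can be partitioned into blocks of size at most $k$. This property passes to subelections. The finest such partition is the maximal $k$-block decomposition of [5]. We set $\mu_k(n)=0$ if there is no $k$-layered obstruction with at most $n$ voters.

For distinct points $a,b$, let
$$g_{a,b}(p)=|p-b|^2-|p-a|^2 .$$
This function is affine, and it is positive exactly when $p$ is closer to $a$ than to $b$. We then say that $p$ *prefers* $a$ to $b$.

**Observation 1.** *A preference shared by a set of points is shared by its convex hull.*

**Observation 2.** *If two affine functions on the plane take all four strict sign patterns on four points, then they have a unique common zero, and it lies in the convex hull of these points.*

*Proof.* Together the functions form an affine map to $\mathbb R^2$ that sends one point to each open quadrant. No line meets all four open quadrants, so the map is invertible. The convex hull of the four images contains the origin. ∎

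## 3 Removing copied blocks

### 3.1 Limitation of the tail block rule

The following election resembles the pattern of [2], with the roles of voters and candidates exchanged.

**Theorem 3.** *Let $d\ge2$ and $k\ge d+2$. There is an election with $2^{d+1}-1$ voters and a tail block $S$ of size $k$ such that $C\setminus S$ copies $S$, the election is not $d$-Euclidean, and deleting $S$ makes it $d$-Euclidean.*

*Proof.* Let $c_1,\dots,c_{d+1}$ be unit vectors forming a regular simplex centered at $c_0=0$. The functions $g_{c_0,c_i}(p)=1-2\langle p,c_i\rangle$ attain every vector of values with sum $d+1$. So for each nonempty $I\subseteq\{1,\dots,d+1\}$, there is a nonempty open set of points that prefer $c_0$ to $c_i$ for $i\in I$ and $c_i$ to $c_0$ for $i\notin I$.

Add $k-d-2$ further candidates anywhere. Choose a voter $v_I$ in each of these open sets, avoiding all bisectors. This gives a $d$-Euclidean election. Append a copy $S$ of it as a tail block.

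Suppose the result has an embedding. From now on let $c_0,\dots,c_{d+1}$ denote the copies in $S$, and let $c_{d+2}$ be any candidate outside $S$. Affine functions on $\mathbb R^d$ form a space of dimension $d+1$. Hence there is a nontrivial relation
$$\sum_{i=1}^{d+2}\lambda_i\,g_{c_0,c_i}=0,\qquad \lambda_{d+2}\ge0 .$$
All these functions are positive at $c_0$, so $I=\{i:\lambda_i<0\}$ is a nonempty subset of $\{1,\dots,d+1\}$. At $v_I$, the function $g_{c_0,c_i}$ is positive for $i\in I$ and negative for all other $i$, including $d+2$. The sum is therefore negative at $v_I$, a contradiction. ∎

### 3.2 Upper bounds on obstructions

**Theorem 4.** *We have $\mu_3(n)=O(n^6)$, and $\mu_k(n)$ is finite for all $k$ and $n$.*

*Proof.* By the correctness of Rule 1++ [5], deleting a block of the maximal $3$-block decomposition that is copied by other candidates does not affect whether the election is $2$-Euclidean. So the blocks of this decomposition in a $3$-layered obstruction have distinct types.

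Delete the last block and embed the rest. The type of each remaining block is determined by its size and by at most three sets of voters cut off by half-planes. There are $O(n^2)$ such sets, and hence $O(n^6)$ blocks.

For general $k$, fix the set of voters. A $k$-layered election is then a word over the finite alphabet of block types. The word of an obstruction is never a proper subsequence of the word of another obstruction. By Higman's lemma [7], every set of words over a finite alphabet with this property is finite. ∎

## 4 Geometry of embeddings

### 4.1 Frames

Write points of the plane as $(s,t)$. Let $w_1=(0,0)$ and $w_2=(1,0)$, let $r_i(p)=|p-w_i|$, and let $H=\{t>0\}$. For $p\in H$, let $\alpha(p)$ and $\beta(p)$ be the angles of the triangle $w_1w_2p$ at $w_1$ and $w_2$. Define
$$\chi(p)=(-\cot\beta(p),\,-\cot\alpha(p))=\Big(\frac{s-1}{t},\,-\frac st\Big).$$

A *frame* is a coordinate system $(x,y)$ on $H$ obtained by applying an increasing affine function to each coordinate of $\chi$. Since $\chi$ is projective, lines remain lines in a frame. Lines through $w_1$ become horizontal, and lines through $w_2$ become vertical. Moreover, $x$ is an increasing function of $\beta$, and $y$ is an increasing function of $\alpha$.

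The *Thales half-disc* is
$$T=\{p\in H:\alpha(p)+\beta(p)<\pi/2\}=\{p\in H:r_1(p)^2+r_2(p)^2<1\}.$$

**Lemma 5.** *If $p,p'\in T$ and both $w_1$ and $w_2$ prefer $p$ to $p'$, then both frame coordinates of $p$ are smaller than those of $p'$.*

*Proof.* We have $\cos\alpha=(1+r_1^2-r_2^2)/(2r_1)$. Its partial derivatives are $(r_1^2+r_2^2-1)/(2r_1^2)$ and $-r_2/r_1$. Both are negative when $r_1,r_2>0$ and $r_1^2+r_2^2<1$. Thus $\alpha(p)<\alpha(p')$. The argument for $\beta$ is symmetric. ∎

### 4.2 A block that detects the Thales circle

Call four points $a,b,c,d$, anywhere in the plane, a *rectangle* if
$$r_1(a)=r_1(b)<r_1(c)=r_1(d),\qquad r_2(a)=r_2(d)<r_2(b)=r_2(c).$$

**Lemma 6.** *For every rectangle there are $\alpha_1,\alpha_2,\beta_1,\beta_2\in(0,\pi)$ with the following properties.*

1. *On $H$, the functions $g_{a,b},\ g_{d,c},\ g_{a,d},\ g_{b,c}$ have the signs of $\alpha_1-\alpha,\ \alpha_2-\alpha,\ \beta_1-\beta,\ \beta_2-\beta$, respectively.*
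2. *The numbers $\alpha_2-\alpha_1$, $\ \beta_2-\beta_1$ and $\sin(\alpha_1+\alpha_2+\beta_1+\beta_2)$ have the same sign.*

*Proof.* Since $s=(r_1^2-r_2^2+1)/2$, there are $e_1,e_2>0$ and reals $P_i,Q_i$ with
$$b-a=e_2(-1,P_1),\quad c-d=e_2(-1,P_2),\quad d-a=e_1(1,Q_1),\quad c-b=e_1(1,Q_2).$$
The first two functions in part 1 vanish at $w_1$, so they equal $2e_2(s-P_it)$ for $i=1,2$. The last two vanish at $w_2$, so they equal $2e_1(1-s-Q_it)$. This proves part 1 with $\cot\alpha_i=P_i$ and $\cot\beta_i=Q_i$.

Put $P=P_1+P_2$, $Q=Q_1+Q_2$, $\Delta_P=P_1-P_2$, $\Delta_Q=Q_1-Q_2$ and $Y=t_a+t_b+t_c+t_d$. Computing $c-a$ in two ways gives $e_2\Delta_P=e_1\Delta_Q$. Hence $\alpha_2-\alpha_1$ and $\beta_2-\beta_1$ both have the sign of $\Delta_P$.

Each bisector contains the corresponding midpoint, which gives
$$s_a+s_b=\tfrac12P_1(Y-Qe_1),\qquad s_c+s_d=\tfrac12P_2(Y+Qe_1),$$
$$2-s_a-s_d=\tfrac12Q_1(Y-Pe_2),\qquad 2-s_b-s_c=\tfrac12Q_2(Y+Pe_2).$$
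The difference of the first two equations and the sum of all four yield
$$\Delta_PY=(PQ-4)e_1,\qquad (P+Q)Y=8+Q\Delta_Pe_1+P\Delta_Qe_2 .$$
Multiplying the second identity by $\Delta_P/e_1$, we obtain
$$(P+Q)(PQ-4)=8\Delta_P/e_1+Q\Delta_P^2+P\Delta_Q^2 .$$
Now use $P^2-\Delta_P^2=4P_1P_2$ and $Q^2-\Delta_Q^2=4Q_1Q_2$ to get
$$\frac{2\Delta_P}{e_1}=Q(P_1P_2-1)+P(Q_1Q_2-1)=\frac{\sin(\alpha_1+\alpha_2+\beta_1+\beta_2)}{\sin\alpha_1\sin\alpha_2\sin\beta_1\sin\beta_2}.$$
This proves part 2. ∎

### 4.3 Simulating exact incidences

A *construction* is a list of points $p_1,\dots,p_r$, possibly with repetitions. Each point is either *free* or is specified as the crossing point of two distinct lines $p_jp_k$ and $p_lp_m$ spanned by earlier points. At each free point we also fix two arbitrary lines crossing there. Thus every $p_i$ comes with four open quadrants.

The next lemma is the form of the general-position technique [8, 11] that we need.

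**Lemma 7.** *Let a construction, neighborhoods $U_i$ of its points, and finitely many forbidden lines be given. There are disjoint four-point sets $V_i\subset U_i$, each with one point in every quadrant at $p_i$, whose union $V$ avoids the forbidden lines and has the following property.*

*Let $v\mapsto v'$ be any new placement of $V$ with no three points collinear, in which every bipartition that was separable by a line remains separable. Choose any $p_i'\in\operatorname{conv}V_i'$ for the free points. Then the construction can be repeated from these points, and it gives $p'_i\in\operatorname{conv}V'_i$ for all $i$. Up to one reflection of the plane, every non-collinear triple of construction points keeps its orientation.*

*Proof.* Shrink the neighborhoods so that each non-collinear triple keeps its orientation when its points move within them. Choose $V_r,\dots,V_1$ in this order, avoiding the forbidden lines and collinear triples. Suppose $p_i$ is defined by $p_jp_k$ and $p_lp_m$. After choosing $V_i$, shrink $U_j,U_k,U_l,U_m$ so that, for each $v\in V_i$, the orientations of $(p_j,p_k,v)$ and $(p_l,p_m,v)$ are stable in the same sense.

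Four points in general position have exactly one bipartition that no line separates, their Radon partition. Separable bipartitions stay separable, so every quadruple of $V$ has the same Radon partition in both placements. This partition records, up to a common sign, the signs of the coefficients in the affine dependence of the quadruple. Those coefficients are the four orientation determinants, taken with alternating signs.

So the four orientations in a quadruple are all preserved or all reversed. Any two triples are linked by a sequence of quadruples. After a possible reflection, all orientations in $V$ are therefore preserved.

The orientation determinant is affine in each argument. A sign that is constant on a product of three sets is thus constant on the product of their convex hulls. By induction on $i$, the points of $V'_i$ take all four sign patterns with respect to the lines $p'_jp'_k$ and $p'_lp'_m$. Observation 2 then gives $p_i'\in\operatorname{conv}V'_i$. The same property of the determinant proves the last claim. ∎

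## 5 A tower-type lower bound

Lemma 7 lets the voters store real parameters $\varepsilon_1,\dots,\varepsilon_h$. A block of four candidates confines one of its members to a thin triangle that depends on these parameters. One rectangle keeps the confined candidates in $T$, where Lemma 5 makes them advance monotonically. In stage $j$ they are forced past a target by an exponentially small amount, and $\varepsilon_{j+1}$ must exceed this amount.

### 5.1 Overshooting a target

Read a word over $\{\mathsf M,\mathsf A\}$ from left to right as a composition of the maps
$$\mathsf M\colon x\mapsto(1+\varepsilon)x,\qquad \mathsf A\colon x\mapsto x+\varepsilon^2 .$$
Both maps are increasing in $x>0$ and in $\varepsilon>0$.

**Lemma 9.** *For integers $q\ge2$ and $X\ge3$, some word maps $X$ to $4X+q^{-q-2}$ when $\varepsilon=1/q$.*

*Proof.* Let $\lambda=1+1/q$. The word $\mathsf A^{k_q}\mathsf M\mathsf A^{k_{q-1}}\mathsf M\cdots\mathsf M\mathsf A^{k_0}$ maps $X$ to $\lambda^qX+q^{-2}\sum_i k_i\lambda^i$. So we need nonnegative integers $k_i$ with
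$$\sum_{i=0}^qk_i\lambda^i=q^2(4-\lambda^q)X+q^{-q}.$$
The right side lies in $q^{-q}\mathbb Z$. For $i=q,\dots,1$, subtract $k_i\lambda^i$ from it, choosing $0\le k_i<q$ so that the remainder lies in $q^{-i+1}\mathbb Z$. This is possible because $(q+1)^i\equiv1\pmod q$. The final remainder $k_0$ is an integer. Since $\lambda^q<3$, it exceeds $q^2X-3q^2\ge0$. ∎

Fix $h\ge2$. Define
$$q_1=2,\qquad q_{j+1}=q_j^{\,q_j+2},\qquad Z=16\cdot8^h ,$$
so that $q_j\ge\operatorname{tow}(j)$. For $j<h$, let $\omega_j$ be the word of Lemma 9 for $q=q_j$ and $X=8^j$. Let $\omega_h=\mathsf A^{q_h}$.

### 5.2 Confining a candidate

Parameters $\varepsilon_1,\dots,\varepsilon_h,\eta$ are *admissible* if
$$\varepsilon_1>\tfrac12,\qquad 0<\varepsilon_j<1\ \text{ for all } j,\qquad 0<32Z\eta<1 .$$
Put $\varepsilon_{h+1}=0$. We use $3h+1$ *letters*, each given by a function $\varphi$, a sign $\sigma$ and an interval $(L,R)$.

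| letter | $\varphi(x)$ | $\sigma$ | $L$ | $R$ |
|---|---|---|---|---|
| $\mathsf D_j$ | $x$ | $-1$ | $8^j$ | $4\cdot8^j+\varepsilon_{j+1}$ |
| $\mathsf M_j$ | $(1+\varepsilon_j)x$ | $+1$ | $8^j$ | $4\cdot8^j+\varepsilon_{j+1}$ |
| $\mathsf A_j$ | $x+\varepsilon_j^2$ | $+1$ | $8^j$ | $4\cdot8^j+\varepsilon_{j+1}$ |
| $\mathsf F$ | $x$ | $+1$ | $4Z$ | $5Z$ |

The three *sides* of a letter are the graphs of
$$\varphi_1=\varphi+\sigma\eta^2,\qquad\varphi_2=\varphi+\sigma\eta(x-L),\qquad\varphi_3=\varphi+\sigma\eta(R-x).$$
Let $\sigma_1=\sigma$ and $\sigma_2=\sigma_3=-\sigma$. The inequalities $\sigma_i(y-\varphi_i(x))>0$ define the *triangle* of the letter. Side $i$ has two *inner pins* $(x,\varphi_i(x)+\sigma_i\eta^3)$ and two *outer pins* $(x,\varphi_i(x)-\sigma_i\eta^3)$, where $x\in\{0,1\}$.

**Lemma 10.** *Fix admissible parameters, a letter, and a frame in which the pins of the letter are points of $H$. Let $c_0,\dots,c_3$ be distinct points of the plane. Suppose that, for each $i$, the inner pins of side $i$ prefer $c_0$ to $c_i$ and the outer pins prefer $c_i$ to $c_0$. Then $c_0\in H$, and its frame coordinates satisfy*
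$$L<x<R,\qquad 0<\sigma(y-\varphi(x))<1 .$$

*Proof.* The functions $tx$, $ty$ and $t$ form a basis of the affine functions of $(s,t)$. So $g_{c_0,c_i}/t$ is affine in $(x,y)$. By its signs at the pins, it is a positive multiple of
$$f_i=\sigma_i(y-\psi_i(x)),$$
where $\psi_i$ is affine and $|\psi_i-\varphi_i|<\eta^3$ at $x=0$ and $x=1$. Consequently the slopes of $\psi_i$ and $\varphi_i$ differ by less than $2\eta^3$. On $[1,5Z]$ we also have $|\psi_i-\varphi_i|<10Z\eta^3<\eta^2/3$.

The sums $f_1+f_2$ and $f_1+f_3$ depend only on $x$. On $[1,5Z]$ they are within $2\eta^2/3$ of $\eta(x-L)-\eta^2$ and $\eta(R-x)-\eta^2$, respectively. The first has positive slope and is negative at $L$. The second has negative slope and is negative at $R$. Both are positive at $L+1$.

Some positive combination of the two sums is therefore the constant $1$. Hence $t$ is a positive combination of the three functions $g_{c_0,c_i}$ on $H$, and thus on the whole plane. All three are positive at $c_0$. So $c_0\in H$, and $f_1,f_2,f_3>0$ at $c_0$.

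Positivity of the two sums gives $L<x<R$. From $f_1>0$ we get $\sigma(y-\varphi(x))>2\eta^2/3$. From $f_2>0$ we get $\sigma(y-\varphi(x))<5Z\eta+\eta^2<1$. ∎

### 5.3 Constructing the pins

We describe a construction in frame coordinates. Its free points are $w_1$, $w_2$, $o_0=(0,0)$, $o_1=(1,1)$, and $h+1$ points whose first coordinates are the parameters. Initially we place these last points on the diagonal $o_0o_1$. Joining a point to $w_1$ or $w_2$ draws the horizontal or vertical line through it.

*Store* a number $u$ as the point $(u,u)$. Using horizontal and vertical lines, we can store either coordinate of a known point, and we can form $(u,v)$ from stored $u$ and $v$. The following intersections provide arithmetic.

- The line through $(0,u)$ and $(1,v)$ meets the line $x=z$ at height $(1-z)u+zv$.
- The line through $(0,1)$ and $(1,0)$ meets the diagonal at $(\frac12,\frac12)$.
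- The line through $(0,0)$ and $(\frac12,1)$ meets the line $x=1$ at height $2$.

Thus products, averages, sums and negatives each cost $O(1)$ points.

Store the numbers $2^i\eta$ for $0\le i\le3h+9$, the last of which is $32Z\eta$. With $O(h)$ further points, construct all pins and the four *markers*
$$(-K/\eta,\,K)\quad\text{and}\quad(K,\,-K/\eta),\qquad K\in\{Z,3Z\}.$$
The marker $(-K/\eta,K)$ is the crossing point of $y=-\eta x$ and $y=-(\eta+\eta^2)x-K\eta$. We span these lines by their points at $x=0$ and $x=1$. The other markers are symmetric.

The construction has $O(h)$ points. For admissible parameters, all of them except $w_1$, $w_2$ and the markers lie in $[-4,4]^2$. Admissibility itself is a list of strict inequalities between stored numbers.

### 5.4 The election

*Stage $j$* is the letter $\mathsf D_j$ followed by one pair $\mathsf M_j\mathsf D_j$ or $\mathsf A_j\mathsf D_j$ for each symbol $\mathsf M$ or $\mathsf A$ of $\omega_j$. The *schedule* consists of stages $1,\dots,h$, then an entry for a rectangle, and finally $\mathsf F$.

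Each entry will become a group of four candidates. A point *respects the schedule* if it prefers every member of an earlier group to every member of a later group. Steps 1 and 2 take place in an auxiliary Euclidean plane with coordinates $(x,y)$.

**Step 1: guide points.** Choose $\varepsilon_h,\dots,\varepsilon_1$ in this order. Take $\varepsilon_j\in(1/q_j,1)$ so close to $1/q_j$ that $\omega_j$ maps $8^j$ below $4\cdot8^j+\varepsilon_{j+1}$. This is possible because at $\varepsilon_j=1/q_j$ the image is $4\cdot8^j+1/q_{j+1}$ for $j<h$, and $8^h+1/q_h$ for $j=h$.

Give the first letter of stage $j$ the guide point $(8^j+\delta,8^j+\delta)$. Suppose a letter $\mathsf D_j$ has guide point $(x,x)$, and the next pair begins with a letter whose function is $\varphi$. Give that pair the guide points
$$(x+\delta,\ \varphi(x+\delta))\quad\text{and}\quad(x',x'),\qquad\text{where } x'=\varphi(x+\delta)+\delta .$$
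Give the rectangle the guide point $(2Z,2Z)$, and give $\mathsf F$ the guide point $(\frac92Z,\frac92Z)$.

For small $\delta>0$, the guide point of each letter lies on the graph of its function and satisfies $L<x<R$. Both coordinates exceed $8$ and strictly increase along the schedule.

**Step 2: groups.** For a letter with guide point $(x,\varphi(x))$, take the *anchor* $c_0=(x,\varphi(x)+2\sigma\eta^2)$ and its mirror images $c_1,c_2,c_3$ in the three sides. For now, the group of the rectangle is just its guide point.

For small $\eta$, each anchor lies in the triangle of its letter. As $\eta\to0$, each group converges to its guide point. So for small $\eta$, the groups still increase in both coordinates, and every point of $[-4,4]^2$ respects the schedule. The markers do so as well, because the squared distance from $(-K/\eta,K)$ to a bounded point $(x,y)$ is $K^2/\eta^2+2Kx/\eta+O(1)$. Fix such an admissible $\eta$.

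**Step 3: transfer to $H$.** For $\tau>0$, use the frame
$$(x,y)=(3Z,3Z)+\big(\chi+(1,1)\big)/\tau .$$
For small $\tau$, it carries the construction, the guide points, the anchors and the sides into the plane of Section 4. There, redefine $c_1,c_2,c_3$ as the mirror images of the anchor in the transferred sides. The pins then have the preferences required by Lemma 10.

At $(\frac12,\frac12)$ we have $\chi=(-1,-1)$, and the derivative of $\chi$ is the similarity $\left(\begin{smallmatrix}2&2\\-2&2\end{smallmatrix}\right)$. So the transferred picture, magnified by $1/\tau$ about this point, converges to a similar copy of the picture in Step 2. Moreover, the gradients of $r_1$ and $r_2$ at this point are positive multiples of those of $x$ and $y$. Hence, for small $\tau$, all construction points respect the schedule, including $w_1$ and $w_2$. Fix such a $\tau$.

**Step 4: the rectangle.** Its guide point has $\cot\alpha=\cot\beta=1+\tau Z$, so it lies in $T$. Since $(r_1,r_2)$ are local coordinates on $H$, we can replace this point by an arbitrarily close rectangle $a,b,c,d$. We choose one so close that all construction points still respect the schedule.

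The angles $\alpha_i,\beta_i$ of Lemma 6 are attained at midpoints of pairs from the rectangle. They are therefore close to the angles of the guide point, and we may assume the following.

- Their sum is less than $\pi$. By Lemma 6, $\alpha_1<\alpha_2$ and $\beta_1<\beta_2$.
- Both $\alpha_i$ lie strictly between the values of $\alpha$ on the lines $y=Z$ and $y=3Z$.
- Both $\beta_i$ lie strictly between the values of $\beta$ on the lines $x=Z$ and $x=3Z$.

Add one more free point $w_3\in H$ with $\alpha_1<\alpha(w_3)<\alpha_2$, so close to $w_1$ that it respects the schedule.

**Step 5: voters.** Apply Lemma 7, forbidding all bisectors of candidates. At $w_1$ use the bisectors of $ab$ and $cd$ as the two crossing lines, and at $w_2$ use those of $ad$ and $bc$. Take each $U_i$ so small that it contains no candidate and shares all strict preferences of $p_i$. The resulting set $V$ is the set of voters, and $n=|V|=O(h)$.

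Finally, as in [10], add a pair of candidates for each bipartition of $V$ that is separable by a line. The two are mirror images in a separating line, placed so far away that all voters prefer all previous candidates to them.

Ranking by distance defines an election $E$ that is $4$-layered and $2$-Euclidean.

Stage $h$ contains $q_h$ pairs $\mathsf A_h\mathsf D_h$. The voters can rank the members of the two blocks of a pair in at most $24^{2n}$ ways. Hence some
$$N_0\ge q_h/24^{2n}$$
of these pairs are ranked identically, with $c_i$ corresponding to $c_i$. Let $E(N)$ be the election obtained from $E$ by replacing all $q_h$ pairs with $N$ copies of this pair. Then $E(N_0)$ is a subelection of $E$, so it is $2$-Euclidean.

### 5.5 Refuting the existence of an embedding

**Proposition 11.** *If $N\ge3\cdot8^hq_h^2$, then $E(N)$ is not $2$-Euclidean.*

*Proof.* Suppose that $E(N)$ has an embedding. After a small perturbation, no three voters are collinear. The final pairs of candidates keep all separable bipartitions separable, so Lemma 7 applies.

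*Recovering the parameters.* The four voters at $w_1$ take all sign patterns of $g_{a,b}$ and $g_{d,c}$. By Observation 2, their convex hull contains a common zero of these functions, which we take as the new $w_1$. Choose the new $w_2$ in the same way for $g_{a,d}$ and $g_{b,c}$. Choose the other free points arbitrarily in their convex hulls, and repeat the construction.

All symbols now refer to the new embedding. By Observation 1, every construction point keeps its strict preferences, also within the copied blocks, and it respects the order of the blocks.

Apply a similarity so that $w_1=(0,0)$, $w_2=(1,0)$, and orientations agree with the original ones. All other construction points then lie in $H$.

For $p,p'\in H$, the orientations of $(w_1,p,p')$ and $(w_2,p,p')$ determine how their angles $\alpha$ and $\beta$ compare. So strict inequalities between first frame coordinates of construction points are preserved, and likewise between second coordinates. In particular, there is a frame in which $o_0=(0,0)$ and $o_1=(1,1)$.

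In this frame, the construction computes the pins and markers for some new parameters $\varepsilon_1,\dots,\varepsilon_h,\eta$. These are admissible, because inequalities between stored numbers are preserved. Thus Lemma 10 applies to the block of every letter.

*The anchors of all stages lie in $T$.* By the choice of $w_1$ and $w_2$, the candidates $a,b,c,d$ form a rectangle. The point $w_3$ prefers $b$ to $a$ and $d$ to $c$, so $\alpha_1<\alpha_2$. Lemma 6 gives $\sin\Theta>0$, where $\Theta=\alpha_1+\alpha_2+\beta_1+\beta_2$.

The preferences of the markers place both $\alpha_i$ strictly between the values of $\alpha$ on $y=Z$ and $y=3Z$. In the same way, they place both $\beta_i$ strictly between the values of $\beta$ on $x=Z$ and $x=3Z$.

The anchor of $\mathsf F$ lies in $H$ and has $y>x>4Z$. Its angles therefore satisfy $\alpha>\alpha_i$ and $\beta>\beta_i$ for $i=1,2$, as well as $\alpha+\beta<\pi$. Hence $\Theta<2\pi$. Since $\sin\Theta>0$, we get $\Theta<\pi$.

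Every anchor of a stage has $x<4\cdot8^h<Z$ and $y<2x+1<Z$. Its angles thus satisfy $\alpha+\beta<\Theta/2<\pi/2$, so it lies in $T$.

*Running the stages.* By Lemma 5, both coordinates of these anchors increase along the schedule. Consider three consecutive anchors $(x,y)$, $(x',y')$, $(x'',y'')$ of stage $j$. Let the outer two belong to letters $\mathsf D_j$, and let the middle letter have function $\varphi$. By Lemma 10,
$$x''>y''>y'>\varphi(x')>\varphi(x).\tag{1}$$
The first anchor of stage $j$ has $x>8^j$.

We claim that $\varepsilon_j>1/q_j$ for all $j\le h$. For $j=1$ this is part of admissibility. Assume it for some $j<h$. By (1), Lemma 9 and the monotonicity of $\mathsf M$ and $\mathsf A$, the last anchor of stage $j$ has
$$x>4\cdot8^j+1/q_{j+1}.$$
By Lemma 10, it also has $x<4\cdot8^j+\varepsilon_{j+1}$. Thus $\varepsilon_{j+1}>1/q_{j+1}$, which proves the claim.

In stage $h$, inequality (1) now shows that each of the $N$ pairs increases $x$ by more than $1/q_h^2$. But $x$ stays in $(8^h,4\cdot8^h)$. Hence $N<3\cdot8^hq_h^2$, a contradiction. ∎

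**Theorem 12.** *For every $h\ge1$ there is a $4$-layered election with $O(h)$ voters that is not $2$-Euclidean, although each of its subelections with at most $\operatorname{tow}(h)$ candidates is $2$-Euclidean. Consequently, there is a constant $\gamma>0$ such that $\mu_k(n)\ge\operatorname{tow}(\lfloor\gamma n\rfloor)$ for all $k\ge4$ and all sufficiently large $n$.*

*Proof.* Take $E(N)$ with $N=3\cdot8^hq_h^2$. It is not $2$-Euclidean by Proposition 11. A subelection with at most $N_0$ candidates meets at most $N_0$ of the $N$ identical pairs. It is therefore contained in $E(N_0)$ and is $2$-Euclidean.

For large $h$ we have $N_0\ge\operatorname{tow}(h)/2^{O(h)}\ge\operatorname{tow}(h-1)$. Increasing $h$ by a constant gives the first statement. Any obstruction contained in this election is $4$-layered, which gives the second. ∎

**Corollary 13.** *For all sufficiently large $n$, there is a non-$2$-Euclidean $4$-layered election with at most $n$ voters whose maximal $4$-block decomposition contains $\operatorname{tow}(\Omega(n))$ blocks of one type, such that deleting any one of them makes the election $2$-Euclidean.*

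*Proof.* Take an obstruction from Theorem 12. Its blocks have at most $4\cdot24^n$ types, so some type occurs $\operatorname{tow}(\Omega(n))$ times. ∎

Thus Rule 1++ cannot be extended to blocks of size four, even by requiring a number of copies that is any elementary function of the number of voters.

## 6 Conclusion

The bound of three in the block rules of [5] is optimal. Raising the block size to four changes the size of the largest obstruction from polynomial to non-elementary in the number of voters, although the list of obstructions stays finite for each number of voters.

Three questions remain. Our use of Higman's lemma gives no explicit upper bound: is $\mu_4(n)$ at most a tower of polynomial height? Does $\mu_k$ grow essentially faster for larger $k$? Finally, Theorem 3 holds in every dimension $d\ge2$, but Lemma 6 is planar. Do blocks of size $d+2$ give tower-size obstructions in $\mathbb R^d$?
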